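# Approximating Feedback Problems in Directed Graphs without Dynamic Reachability

Claude

*Autonomous unpublished manuscript*

## Abstract

Let G be a digraph with n vertices, m arcs and nonnegative weights, and let λ be the number of arcs of its longest simple cycle. Demetrescu and Finocchi showed that a local-ratio algorithm finds, in O(m·n) time, a minimal feedback arc set or vertex set of weight at most λ times the optimum. Their proof relies on a data structure for dynamic transitive closure. We give a short, self-contained proof that needs only adjacency lists: the arc algorithm can be carried out by at most m walks followed by n graph searches, in linear space. The ratio follows from a standard double count. For arc sets and λ ≥ 2, we also show that the worst-case ratio of the algorithm is exactly λ − 1.

**Keywords:** approximation algorithms, feedback problems, directed graphs, local ratio.

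## 1 Introduction

A feedback arc set of a digraph is a set of arcs that meets every directed cycle, and a feedback vertex set is a set of vertices with the same property. Finding a lightest set of either kind is NP-hard [9].

Demetrescu and Finocchi [5] proposed a two-phase algorithm for these problems. It first lowers the weights along cycles until the elements that reach zero form a feedback set, and then discards the redundant elements. Their main result is that the output is minimal, is within a factor λ of the optimum, and can be computed in O(m·n) worst-case time. This note gives a simpler proof of all three assertions.

**Related work.** Linear programming gives the ratio O(log n log log n) for both problems [7, 13]. The algorithm of [5] is based instead on the local-ratio technique [2], and its ratio is proved there by induction, splitting the weight function at each step. It is well known that such inductions can be replaced by a primal-dual count. The count goes back to Bar-Yehuda and Even [1]; see [4] for its use in undirected feedback problems and [3] for the general correspondence.

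The harder part of the result is the running time. Each phase may ask m questions about cycles, and answering each by a graph search would cost O(m²). In [5] both phases are delegated to an external data structure that maintains the transitive closure and reports paths, first under deletions and then under insertions.

The shortest alternative that we can assemble from the literature treats the first phase as the cancellation of cycles in a flow, for which Sleator and Tarjan [14] obtain O(m log n) time with dynamic trees. For the second phase it still uses incremental transitive closure, as in Italiano [8], with an amortized analysis and quadratic space.

**Our results.** We show that neither phase needs to maintain reachability. Two observations suffice.

1. A walk of at most n steps finds either a cycle or an arc that lies on no cycle. In both cases an arc can be deleted.
2. Adding arcs that leave a vertex u does not change the set of vertices that reach u. One search therefore settles all the arcs leaving u.

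The resulting proof uses no external theorem beyond linear-time graph search, and the space drops from quadratic to linear. We also sharpen the ratio for arc sets to λ − 1 when λ ≥ 2, and show that this is tight for the algorithm.

The ingredients have precedents. The walk is the usual device of blocking-flow and cycle-cancelling algorithms [6, 14]. Treating arcs with a common endpoint as one update is familiar in dynamic reachability [10, 12]. The count in Theorem 2 is that of [1], and we claim no novelty for it. Our contribution is to remove the dynamic data structure from the proof, in particular by choosing the order of the second phase. We are not aware of an earlier statement of this proof or of the exact ratio.

Section 2 fixes the notation, Section 3 describes the algorithms, and Section 4 contains the proofs.

## 2 Definitions and Notation

Let G = (V, A) be a digraph with n vertices and m arcs. Isolated vertices play no role, so we assume there are none; thus n ≤ 2m and a graph search takes O(m) time. Comparing or subtracting two weights takes constant time.

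A *cycle* always means a simple directed cycle. We write λ for the largest number of arcs in a cycle of G, with λ = 1 if G is acyclic. A *sink* is a vertex with no outgoing arc. A vertex v *reaches* u if there is a directed path from v to u; in particular, u reaches itself.

For a set F of arcs or of vertices, G − F is the digraph obtained by deleting F. We call F a *feedback set* if G − F is acyclic, and a *minimal* one if no proper subset of F is a feedback set. For a function f and a set S, we write f(S) for the sum of f over S. The two problems are the following.

**FAS:** Given nonnegative weights w on A, find a feedback set F ⊆ A minimizing w(F).

**FVS:** Given nonnegative weights w on V, find a feedback set F ⊆ V minimizing w(F).

In either problem, F\* denotes an optimum solution.

## 3 The Approximation Algorithms

We recall the algorithm of [5] for arcs, give our implementation of it, and then turn to vertices.

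### 3.1 Approximating FAS

Algorithm FAS keeps a set F, initially empty, and residual weights r, initially equal to w. To *reduce* a cycle C means to compute ε = min{r(a) : a ∈ C}, subtract ε from r(a) for every a ∈ C, and put into F the arcs of C whose residual weight is now zero. A reduction keeps r nonnegative and puts at least one arc of C into F.

- **Phase 1.** While G − F has a cycle, choose one and reduce it.
- **Phase 2.** Examine the arcs of F one at a time. *Restore* an arc, that is, take it out of F, if G − F stays acyclic.

The choice of cycles and the order of examination are free. As in [5], minimality and the ratio will hold for every execution, while the time bound concerns an implementation. Ours is shown in Figure 1. It looks for cycles in a working copy H of the digraph. Note that an arc deleted in line 6 does not enter F.

```
 1.  F ← ∅;  r ← w;  H ← G
 2.  while H has an arc                                    {Phase 1}
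 3.      starting from a non-sink, walk along arcs of H
             until a vertex repeats or a sink is reached
 4.      if a vertex repeats, closing a cycle C
 5.          then reduce C and delete from H the arcs that entered F
 6.          else delete from H the last arc of the walk
 7.  for each u ∈ V                                        {Phase 2}
 8.      R ← the set of vertices that reach u in G − F
 9.      restore every arc (u,v) ∈ F with v ∉ R
10.  return F
```

*Figure 1: Algorithm FAS implemented by walks and searches.*

### 3.2 Approximating FVS

Algorithm FVS has the same two phases, with each cycle regarded as a set of vertices and with F ⊆ V. It needs no special implementation: we run a fresh depth-first search whenever a cycle must be found or acyclicity tested.

## 4 Analysis of the Algorithms

Theorems 1 and 2 together are the main result of [5], and Theorem 3 is its vertex version. The refinements that follow them are not needed for these proofs.

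**Theorem 1** *Let G be a digraph with n vertices, m arcs and nonnegative arc weights. Every execution of Algorithm FAS returns a minimal feedback arc set. The procedure of Figure 1 carries out such an execution in O(m·n) worst-case time and O(m) space.*

**Proof:** We treat the output first and then the two phases of Figure 1.

*Minimality:* Phase 1 ends because each reduction enlarges F. At that point G − F is acyclic, and Phase 2 keeps it so. An arc that stays in F closes a cycle with arcs of G − F when it is examined. It still does so at the end, since G − F only gains arcs. Hence F is minimal.

*Phase 1:* At all times H is a subgraph of G − F with the same cycles. Indeed, line 5 deletes the same arcs from both digraphs, and line 6 deletes an arc that enters a sink of H and so lies on no cycle of H. Thus every reduced cycle is a cycle of G − F, and G − F is acyclic when the loop ends.

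Each iteration deletes an arc of H, so there are at most m iterations. Store H as linked lists of outgoing arcs, and let the walk always take the first arc of a list. The walk has at most n arcs, and each of them can be followed, updated or deleted in constant time. Finding a starting vertex and clearing the marks of visited vertices also take O(n) time. The phase therefore costs O(m·n).

*Phase 2:* Restoring (u,v) creates a cycle if and only if v reaches u in G − F. A simple path ending at u uses no arc leaving u, so restoring such arcs does not change the set R of vertices that reach u. Hence line 9 makes exactly the decisions that Phase 2 makes when it examines the arcs of F leaving u consecutively. Each set R is found by one backward search, so this phase also costs O(m·n).

Only a constant number of words is stored per vertex and per arc. □

**Theorem 2** *For nonnegative arc weights w, every execution of Algorithm FAS returns a set F with w(F) ≤ λ·w(F\*).*

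**Proof:** Let C₁, …, Cₖ be the reduced cycles, ε₁, …, εₖ the amounts subtracted, and r the final residual weights. The total weight subtracted from any set S of arcs is

$$w(S)-r(S)=\sum_i \varepsilon_i\,|S\cap C_i|.$$

Now r(F) = 0 and r(F\*) ≥ 0. Moreover, each cycle has at most λ arcs in F and at least one in F\*. Therefore

$$w(F)=\sum_i \varepsilon_i|F\cap C_i|\;\le\;\lambda\sum_i \varepsilon_i|F^*\cap C_i|\;\le\;\lambda\, w(F^*). \tag{1}$$

□

**Theorem 3** *For nonnegative vertex weights w, every execution of Algorithm FVS returns a minimal feedback vertex set F with w(F) ≤ λ·w(F\*). Implemented as in Section 3.2, it takes O(m·n) worst-case time and O(m) space.*

**Proof:** A cycle has at most λ vertices, so the minimality argument and the proof of Theorem 2 apply with vertices in place of arcs. Phase 1 makes at most n reductions, and Phase 2 examines at most n vertices. Hence at most 2n + 1 searches are run, each in O(m) time and space. □

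This completes the proof of the result of [5]. For arc sets, combining minimality with (1) gives the exact ratio.

**Corollary 1** *If λ ≥ 2, every execution of Algorithm FAS on nonnegative weights satisfies w(F) ≤ (λ − 1)·w(F\*). For each λ ≥ 2, no smaller factor holds for all instances and executions.*

**Proof:** By minimality, for each (u,v) ∈ F there is a path from v to u in G − F. If F contained a whole cycle with at least two arcs, these paths would join into a closed walk of positive length in the acyclic digraph G − F. So such a cycle has at most λ − 1 arcs in F. The same bound holds for a loop, because λ ≥ 2. We may therefore replace λ by λ − 1 in (1).

For λ = 2 the factor is 1 and cannot be improved. For λ ≥ 3 and δ > 0, take the vertices 1, …, λ. For each i < λ, add an arc (i, i+1) of weight 1 and an arc (i+1, i) of weight δ. Finally, add the arc (λ, 1) of weight 1 + δ. The cycle 1, 2, …, λ, 1 is a longest one.

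If this cycle is reduced first, Phase 1 ends with F equal to the set of increasing arcs. Each of them forms a 2-cycle with an arc outside F, so none is restored and w(F) = λ − 1. The decreasing arcs form a feedback set of weight 1 + λδ. Letting δ tend to 0 proves the claim. □

**Remark.** It is suggested in [5], as a heuristic, that Phase 2 examine the arcs by decreasing weight. Any prescribed order can also be handled in O(m·n) time, with O(n²) additional space, by the standard incremental method (cf. [8]).

Run a forward search from every vertex of G − F and keep its marks. An arc (u,v) can be restored exactly when the search from v has not marked u. On restoring it, resume at v every search that has marked u but not v, entering only unmarked vertices. Each search then again marks exactly the vertices reachable from its source. A search scans a vertex's list only when it marks that vertex, so it costs O(m) overall. Each restoration takes O(n) further time to inspect the marks.

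## 5 Concluding Remarks

The guarantees of Demetrescu and Finocchi for feedback arc sets follow from at most m walks, n searches and one double count. Dynamic reachability answers more than the algorithm asks. Phase 1 needs only some cycle, rather than the strongly connected components of a shrinking digraph [11], and Phase 2 is free to choose the order of its questions. Since cycles can be cancelled in near-linear time [14], the obstacle to a faster algorithm is Phase 2. We leave open whether a given feedback arc set can be pruned to a minimal one in near-linear time.

## References

[1] R. Bar-Yehuda and S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *Journal of Algorithms* 2:198–203, 1981.

[2] R. Bar-Yehuda and S. Even. A local-ratio theorem for approximating the weighted vertex cover problem. *Annals of Discrete Mathematics* 25:27–46, 1985.

[3] R. Bar-Yehuda and D. Rawitz. On the equivalence between the primal-dual schema and the local ratio technique. *SIAM Journal on Discrete Mathematics* 19:762–797, 2005.

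[4] F. A. Chudak, M. X. Goemans, D. S. Hochbaum and D. P. Williamson. A primal-dual interpretation of two 2-approximation algorithms for the feedback vertex set problem in undirected graphs. *Operations Research Letters* 22:111–118, 1998.

[5] C. Demetrescu and I. Finocchi. Combinatorial algorithms for feedback problems in directed graphs. *Information Processing Letters* 86:129–136, 2003.

[6] E. A. Dinic. Algorithm for solution of a problem of maximum flow in a network with power estimation. *Soviet Mathematics Doklady* 11:1277–1280, 1970.

[7] G. Even, J. Naor, B. Schieber and M. Sudan. Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica* 20:151–174, 1998.

[8] G. F. Italiano. Amortized efficiency of a path retrieval data structure. *Theoretical Computer Science* 48:273–281, 1986.

[9] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, 1972.

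[10] V. King. Fully dynamic algorithms for maintaining all-pairs shortest paths and transitive closure in digraphs. In *Proc. 40th FOCS*, 1999.

[11] J. Łącki. Improved deterministic algorithms for decremental transitive closure and strongly connected components. In *Proc. 22nd SODA*, 2011.

[12] L. Roditty and U. Zwick. A fully dynamic reachability algorithm for directed graphs with an almost linear update time. In *Proc. 36th STOC*, 2004.

[13] P. D. Seymour. Packing directed circuits fractionally. *Combinatorica* 15:281–288, 1995.

[14] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences* 26:362–391, 1983.
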